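# Rate–Delay–Distortion Limits for Distributed Resource Allocation with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that awards a resource to one of many users can save overhead by interacting for longer, or by settling for a user who is not the best. Boyle, Ren, Walsh, and Weber optimized the first option over homogeneous scalar quantizers, and left heterogeneous quantizers and the joint trade-off open. We bound the joint trade-off over all interactive schemes. We assume i.i.d. utilities with a finite moment generating function, an unrestricted number of users, and free feedback. Rate is mutual information and delay is the expected number of rounds, $D$.

We give a closed-form achievable rate and prove that it is exactly optimal for one round. For Gaussian utilities, unlimited interaction saves exactly half of the one-round rate. For $D>1$ the formula is optimal up to an explicit additive term. For uniform utilities and $D\ge2$ this term is under three bits in total, for every alphabet size and distortion. For lossless computation of the max of uniform utilities on $L$ values, the many-user rate at any $D>1$ is $D\ln\frac{D}{D-1}\ln L$, up to a relative error of $\pi^2/(6\ln^2L)$.

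## I. Introduction

Consider a controller, the chief estimation officer (CEO), that wants to give a resource to a user with high utility. Each user knows only its own utility, and reporting it consumes uplink rate. The CEO can lower this rate by spreading its questions over several rounds, which costs delay. It can also accept a slightly worse user, which costs distortion.

Boyle et al. [1] studied rate against delay when all active users apply the same scalar quantizer. For uniform utilities on $L$ values and $N\to\infty$ users, they showed that a family called extended max search suffices within that class for computing the max. The resulting rate is linear in $N$. They proposed two extensions: different quantizers at different users, and a single model containing both delay and distortion.

This paper determines how much those extensions, together with vector quantization, can gain when users are plentiful. Let the utilities be i.i.d., with $\psi(\theta)=\ln\mathbb Ee^{\theta X}$ finite for all $\theta$. To obtain expected utility $u$ in $D$ expected rounds, we show that the rate

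$$\Phi(u,D)=\sup_{\beta\ge0}\,[\beta u-\psi_D(\beta)],\qquad \psi_D(\beta)=D\int_{1-1/D}^1\frac{\psi(s\beta)}{s}\,ds \tag{1}$$

suffices. Our main results are lower bounds. No scheme beats $\Phi$ at $D=1$, and none beats it by more than an explicit additive term at $D>1$. We do not find the exact limit for $1<D<\infty$, and we show that it can lie strictly below $\Phi$. For uniform sources, the largest such gap is $(1+o(1))\frac{\ln D}{2D}$ nats as $D\to\infty$.

Section II reviews earlier work and Section III sets up the model. Section IV gives a scheme achieving $\Phi$ (cf. Proposition 1). Section V proves the lower bounds (cf. Propositions 2 & 3). Section VI sharpens them at zero distortion (cf. Propositions 4 & 5). Section VII evaluates the results for particular sources, and Section VIII concludes.

## II. Related Work

### A. Non-interactive communication: fundamental limits

The closest work is that of Ren et al. [2], who posed the one-round lossy arg max problem with the distortion measure used here. They computed its rate–distortion function numerically, using an algorithm for CEO problems with independent sources [3]. Proposition 2 gives the many-user limit of this function in closed form.

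Russo and Zou [4] bounded the expected value of a selected variable by the information used to select it. That argument gives the delay-independent bound (4) below, which ignores the constraint that users encode separately. The Gaussian case of Proposition 2 is an information-theoretic relative of the Gumbel and Hartley–David bound on an expected maximum [5].

### B. Non-interactive communication: achievability

Heterogeneous scalar quantizers for the arg max were designed in [2], and high-resolution quantizers for functions such as the max in [6]. Letting only a few strong users report is the idea of selective multiuser diversity [7]. Our scheme randomizes the decision to report so as to shape the reporter's posterior, as in rejection sampling [8].

### C. Interactive communication

Kaspi [9] and Ma, Ishwar, and Gupta [10] characterized interactive rates by optimizations over auxiliary variables. Torabi, Ren, and Walsh [11] evaluated such limits numerically for lossless extrema and compared them with scalar quantizers. These works do not give an explicit rate–delay–distortion trade-off.

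Braverman et al. [12] showed that the $r$-round information cost of two-party AND exceeds its limit by $\Theta(r^{-2})$. Our rare reports resemble their buzzer protocol, and Proposition 5 finds the same exponent for many users and expected delay. Our proofs also use the hockey-stick representation of divergence [13] and Shtarkov's normalizing constant [14].

## III. Problem Model

Logarithms are natural and KL denotes relative entropy. The utilities $X_1,\dots,X_N$ are i.i.d. with a nondegenerate law $P$, mean $\mu$, and essential supremum $x^*\le\infty$. We assume throughout that $\psi$ is finite on $\mathbb R$. The tilted law $Q_\theta$ has density $e^{\theta x-\psi(\theta)}$ with respect to $P$ and mean $\psi'(\theta)$.

A *protocol* starts from public randomness $H_0$. In round $t$, each user $i$ passes $X_i$ through a finite-output channel that may depend on $i$ and on the history $H_{t-1}$. The channels act independently, and their outputs are appended to form $H_t$. As in [1], feedback makes the history known to everyone at no cost. At a stopping time $\tau\ge1$ the CEO selects a user $W=W(H_\tau)$. The rate, delay, and utility are

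$$R=I(X_1,\dots,X_N;H_\tau),\qquad \mathbb E\tau,\qquad U=\mathbb EX_W .$$

The distortion of [2] is $\mathbb E\max_iX_i-U$. For $\mu<u<x^*$ and $D\ge1$, define

$$R^*(u,D)=\sup_{u'<u}\ \inf\{R:\ U\ge u',\ \mathbb E\tau\le D\},$$

where the infimum is over all $N$ and all protocols.

*Remark.* For scalar quantizers, homogeneous or not, $R$ is the entropy-coded rate of [1]. Lower bounds on $R$ also apply to block codes over independent instances $X^{(1)},\dots,X^{(M)}$, where the delay of an instance is the round in which it is decided. Indeed, the transcript $\Pi$ satisfies

$$H(\Pi)\ge\sum_m I(X^{(m)};\Pi\mid X^{(<m)}).$$

Draw a uniform $m$ and the earlier instances publicly, draw the later instances privately, and stop when instance $m$ is decided. Replacing each message rule by its conditional law given $(X_i,H_{t-1})$ gives a protocol with the code's average utility and delay and no larger rate per instance. Conversely, for finite alphabets and boundedly many rounds, standard block coding approaches $R$ [9], [10].

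The probability of a history factors over users, so the posterior given $H_t$ is a product $\prod_iP_{i,t}$. Given $H_{t-1}$, the $P_{i,t}$ are independent with means $P_{i,t-1}$. Writing $P_i=P_{i,\tau}$, we have

$$R=\mathbb E\sum_i\mathrm{KL}(P_i\|P). \tag{2}$$

We use the variational inequality

$$\theta\,\mathbb E_QX\le\mathrm{KL}(Q\|P)+\psi(\theta). \tag{3}$$

Keeping only the winner's term in (2) gives

$$R^*(u,D)\ge J(u):=\sup_{\theta\ge0}[\theta u-\psi(\theta)]. \tag{4}$$

Finally, for $D>1$ and $w\in[0,1]$ put

$$f(w)=-D\ln(1-w/D)-w,\qquad \nu=\nu(D)=f(1)=D\ln\tfrac{D}{D-1}-1 .$$

The power series of $f$ gives $f(w)\ge\frac{w^2}{2D}$ and $\frac1{2D}\le\nu\le\frac1{2(D-1)}$.

## IV. Achievability via Tilted Max Search

Write $\alpha=(1-1/D)\beta$. Then

$$\psi_D'(\beta)=\frac{\psi(\beta)-\psi(\alpha)}{\beta-\alpha},$$

which increases strictly from $\mu$ to $x^*$. From now on, the $\beta$ associated with $(u,D)$ is the solution of $\psi_D'(\beta)=u$. Since $\mathrm{KL}(Q_\theta\|P)=\theta\psi'(\theta)-\psi(\theta)$,

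$$\Phi(u,D)=D\int_\alpha^\beta\mathrm{KL}(Q_\theta\|P)\,\frac{d\theta}{\theta}. \tag{5}$$

Our schemes are built from rounds in which almost every user stays silent.

**Lemma 1.** *Let $Q^1,\dots,Q^m$ have bounded densities $q^1,\dots,q^m$ with respect to $P$, and let $\eta_1,\dots,\eta_m>0$ have sum $\eta$. Let each of $n$ previously unused users send flag $k$ with probability $\eta_kq^k(X_i)/n$, and otherwise stay silent. Then:*

1. *a user sending flag $k$ has posterior $Q^k$;*
2. *all users are silent with probability at most $e^{-\eta}$;*
3. *as $n\to\infty$, the flag counts tend to independent Poisson variables with means $\eta_k$, and the silent users contribute $O(1/n)$ in total to (2).*

*Proof:* Each user sends flag $k$ with probability $\eta_k/n$. This gives the claims about counts, and Bayes' rule gives the posterior. A silent user's posterior density is uniformly $1+O(1/n)$. Its divergence is at most its $\chi^2$-divergence, which is $O(1/n^2)$. ∎

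*Tilted max search* labels flags by $\theta\in[\alpha,\beta]$, with posterior $Q_\theta$ and intensity $d\theta/\theta$. Each round addresses a new batch of users. As in extended max search, the protocol continues only if everyone is silent. Otherwise the largest label wins.

**Proposition 1.** *For all $\mu<u<x^*$ and $D\ge1$, $R^*(u,D)\le\Phi(u,D)$.*

*Proof:* Let $D>1$, and first compute in the Poisson limit. A round has no label above $\theta$ with probability $e^{-\ln(\beta/\theta)}=\theta/\beta$. Hence it ends the protocol with probability $1-\alpha/\beta=1/D$, and the winning label is uniform on $[\alpha,\beta]$. The delay is $D$. The utility is the average of $\psi'$ over $[\alpha,\beta]$, which is $u$. By (2), the rate is (5).

For a finite protocol, take an equally spaced grid $\alpha=\theta_0<\dots<\theta_m=\beta$. Apply Lemma 1 with $\eta_k=\ln(\theta_k/\theta_{k-1})$ and with $Q^k$ equal to $Q_{\theta_k}$ conditioned on $|X|\le K$. After $T$ silent rounds, select an unused user. The delay is at most $D$ by part 2 of the lemma. Letting $n,T,K,m\to\infty$ in that order gives the stated utility and rate.

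For $D=1$, use a single round with a small positive lower endpoint, and then let that endpoint tend to zero. ∎

Since $\psi'(\alpha)\le u\le\psi'(\beta)$, (5) shows that $\Phi(u,D)\to J(u)$ as $D\to\infty$. Thus (4) is the limit under unlimited interaction.

## V. Analysis of Arbitrary Schemes

### A. One round

In a general scheme a single user can win with substantial probability, so its messages need not look like rare flags. The next lemma shows that this gives no advantage.

**Lemma 2.** *Let $S$ be uniform on $(0,1)$ and let $X\sim P$. Suppose the law $M_s$ of $X$ given $S=s$ is a step function of $s$ with finitely many steps, and that its mean $m(s)$ is nondecreasing. Then for every nondecreasing step function $a\ge0$,*

$$\int_0^1a(s)m(s)\,ds\le I(X;S)+\int_0^1\frac{\psi(sa(s))}{s}\,ds .$$

*Proof:* Define the probability measures

$$\bar M_s=\frac1s\int_0^sM_r\,dr,\qquad \tilde M_s=sM_s+\int_s^1M_r\,dr .$$

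We compare $\tilde M_s$ with $M_s$, first in cost and then in mean.

Let $q_s$ and $\bar q_s$ be the densities of $M_s$ and $\bar M_s$ with respect to $P$. Both are bounded. Wherever $\bar q_s(x)>0$,

$$\frac{d}{ds}\big[s\bar q_s\ln\bar q_s\big]=q_s\ln\bar q_s+q_s-\bar q_s .$$

The bracket vanishes at $s=1$ and at the left end of the interval on which $\bar q_s(x)>0$. Integrating over $s$ and then over $P$ gives $\iint q_s\ln\bar q_s\,dP\,ds=0$. Therefore

$$I(X;S)=\int_0^1\mathrm{KL}(M_s\|\bar M_s)\,ds .$$

Since $P=s\bar M_s+\int_s^1M_r\,dr$, joint convexity gives $\mathrm{KL}(\tilde M_s\|P)\le s\,\mathrm{KL}(M_s\|\bar M_s)$. Hence

$$\int_0^1\mathrm{KL}(\tilde M_s\|P)\,\frac{ds}s\le I(X;S). \tag{6}$$

Next let $T(s)=\int_s^1m$. This function is concave and $T(1)=0$, so $\int_t^1T\ge(1-t)T(t)/2$. The mean of $\tilde M_s$ is $\tilde m(s)=sm(s)+T(s)$. Integration by parts gives

$$\int_t^1\tilde m=tT(t)+2\int_t^1T\ \ge\ T(t)=\int_t^1m\qquad(0\le t\le1).$$

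The function $a$ is a nonnegative combination of indicators of intervals $(t,1)$, so $\int am\le\int a\tilde m$.

Finally, apply (3) to $\tilde M_s$ with $\theta=sa(s)$. Divide by $s$, integrate, and use (6). ∎

**Proposition 2.** *Every one-round protocol, with any number of users, satisfies $\beta U-R\le\psi_1(\beta)$ for all $\beta>0$. Consequently $R^*(u,1)=\Phi(u,1)$. Parametrically,*

$$u=\frac{\psi(\beta)}\beta,\qquad R^*(u,1)=\psi(\beta)-\int_0^\beta\frac{\psi(\theta)}\theta\,d\theta .$$

*Proof:* The inequality is linear, so we may condition on $H_0$. Let $Z_i$ be the message of user $i$. Then $R=\sum_iI(X_i;Z_i)$ and $U\le\mathbb E\max_i\mathbb E[X_i|Z_i]$.

List all pairs $(i,z)$ of positive probability in nondecreasing order of $\mathbb E[X_i|Z_i=z]$. Assign the interval $(k-1,k)$ to the $k$-th pair. Independently for each user, draw a score $Y_i$ uniformly from the interval of $(i,Z_i)$. The user with the top score has the largest posterior mean.

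Let $F_i$ be the distribution function of $Y_i$, and let $F=\prod_iF_i$. The variable $S_i=F_i(Y_i)$ is uniform, satisfies the hypothesis of Lemma 2, and has $I(X_i;S_i)=I(X_i;Z_i)$. On the intervals of user $i$, define

$$a_i(F_i(y))=\beta\prod_{k\ne i}F_k(y).$$

This is a nondecreasing step function, equal to $\beta$ times the conditional probability that user $i$ has the top score. Summing Lemma 2 over users and substituting $s=F_i(y)$,

$$\beta U-R\le\int_{F>0}\psi(\beta F)\sum_i\frac{F_i'}{F_i}\,dy=\int_{F>0}\psi(\beta F)\frac{F'}F\,dy=\psi_1(\beta).$$

Proposition 1 gives the matching upper bound. ∎

### B. Many rounds

With several rounds, the CEO can identify promising users and question them further. We show that it must still learn a good deal about users who lose.

We first record a consequence of the delay constraint. For $\eta\ge0$, the tangent to $1-e^{-\sigma}$ at $\sigma=\eta$ has a nonnegative intercept. So if $\mathbb E\tau\le D$, any random $\sigma_t\ge0$ satisfy

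$$\mathbb E\sum_{t\le\tau}(1-e^{-\sigma_t})\le D(1-e^{-\eta})+e^{-\eta}\Big(\mathbb E\sum_{t\le\tau}\sigma_t-D\eta\Big). \tag{7}$$

**Lemma 3.** *Let $D>1$ and $\mathbb E\tau\le D$. Let $g$ be a convex function from distributions to $[0,1]$ with $g(P)=0$. Put*

$$\Delta_{i,t}=\mathbb E[g(P_{i,t})|H_{t-1}]-g(P_{i,t-1}),\qquad V=\mathbb E\sum_{t\le\tau}\sum_i\Delta_{i,t}^2 .$$

*Then*

$$f\big(\mathbb Eg(P_W)\big)\le\mathbb E\sum_{i\ne W}g(P_i)+\frac{D}{2(D-1)}V .$$

*Proof:* Convexity gives $\Delta_{i,t}\ge0$. Let $\sigma_t=\sum_i\Delta_{i,t}$ and $w=\mathbb Eg(P_W)$. Telescoping and bounded convergence give $\mathbb E\sum_{t\le\tau}\sigma_t=\mathbb E\sum_ig(P_i)$.

The process $1-\prod_i(1-g(P_{i,t}))$ starts at zero and ends at no less than $g(P_W)$. Write $a_i=1-g(P_{i,t-1})\in[\Delta_{i,t},1]$. By conditional independence, its expected increment in round $t$ is

$$\prod_ia_i-\prod_i(a_i-\Delta_{i,t})\le1-\prod_i(1-\Delta_{i,t})\le1-e^{-\sigma_t}+\tfrac12\sum_i\Delta_{i,t}^2 .$$

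The first inequality holds because its left side is nondecreasing in each $a_i$. The second follows from $0\le e^{-\Delta}-(1-\Delta)\le\Delta^2/2$.

Sum over rounds and apply (7) with $e^{-\eta}=1-w/D$. This gives

$$D\eta\le\mathbb E\sum_ig(P_i)+e^\eta V/2 .$$

Subtract $w$ and use $e^\eta\le D/(D-1)$. ∎

For the interval $[\alpha,\beta]$ associated with $(u,D)$, define

$$j(x)=\max_{\alpha\le\theta\le\beta}[\theta x-\psi(\theta)],\qquad C=\mathbb Ee^{j(X)}.$$

With $q_\theta=dQ_\theta/dP$, we have $e^j\le q_\alpha+\int_\alpha^\beta(x-\psi'(\theta))_+q_\theta\,d\theta$. The positive part of a centered variable has mean at most half its standard deviation, so

$$1\le C\le1+\tfrac12\int_\alpha^\beta\sqrt{\psi''(\theta)}\,d\theta. \tag{8}$$

**Proposition 3.** *For all $\mu<u<x^*$ and $D>1$,*

$$R^*(u,D)\ge\Phi(u,D)-(1+\nu)\ln C-\nu\ln\frac{14D^2}{D-1}.$$

*Proof:* Fix a protocol with $\mathbb E\tau\le D$ and $R<\infty$. Set

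$$b=\ln\frac{5D^2}{D-1},\qquad \varepsilon=\frac{De^{-b}}{D-1}=\frac1{5D}.$$

Let $\lambda_i=dP_i/dP$, and let $\Gamma=\mathbb E\sum_{i\ne W}\mathrm{KL}(P_i\|P)$ be the rate spent on losers.

*Step 1: apply Lemma 3 at each level $y\ge0$.* Let $A_y=\{x:j(x)>y+b\}$ and

$$g_y(Q)=\int_{A_y}\Big(\frac{dQ}{dP}-e^y\Big)_+dP,\qquad w(y)=\mathbb Eg_y(P_W).$$

Suppose a user's density moves from $\lambda$ to $\lambda'$ in one round. The corresponding increment is $\Delta=\int_{A_y}\delta\,dP$, where, conditionally on the history,

$$\delta=\mathbb E(\lambda'-e^y)_+-(\lambda-e^y)_+=\min(\lambda,e^y)-\mathbb E\min(\lambda',e^y)\in[0,e^y].$$

Chernoff's bound gives $P(X\ge x)\le e^{-j(x)}$. Hence

$$\Delta^2\le2\int_{A_y}\delta(x)\int_{x'\ge x}\delta(x')\,dP(x')\,dP(x)\le2\int_{A_y}\delta\,e^{y-j}\,dP .$$

In expectation, the right side telescopes over rounds. Lemma 3 therefore gives

$$f(w(y))\le\mathbb E\sum_{i\ne W}\int(\lambda_i-e^y)_+dP+\frac D{D-1}\,\mathbb E\sum_i\int_{A_y}(\lambda_i-e^y)_+e^{y-j}dP. \tag{9}$$

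*Step 2: integrate (9) over $y\ge\varepsilon$.* Since $y<j-b$ on $A_y$, the last term contributes at most $\varepsilon\int(\lambda_i-e^\varepsilon)_+dP$ for user $i$. For the winner this is at most $\varepsilon$. For a loser we use

$$\varepsilon(\lambda-e^\varepsilon)_++\int_\varepsilon^\infty(\lambda-e^y)_+dy\le\int_0^\infty(\lambda-e^y)_+dy\le\lambda\ln\lambda-\lambda+1 .$$

The $P$-integral of the last expression is that user's divergence. Since $f\le\nu$, we obtain

$$\Gamma\ge\int_0^\infty f(w(y))\,dy-\varepsilon(1+\nu). \tag{10}$$

*Step 3: express $w$ as a tail probability.* Let $\iota=\ln\lambda_W(X_W)$ and $\xi=j(X_W)-\iota$. Given $H_\tau$, the variable $X_W$ has law $P_W$. Thus $R=\mathbb E\iota+\Gamma$ and $\mathbb Ee^\xi\le C$.

Let $G$ be an independent exponential variable with mean one, and set

$$Y=\min\{j(X_W)-b,\ \iota-G\}=j(X_W)-b-(\xi+G-b)_+ .$$

Since $\mathbb P(G<\iota-y\mid\iota)=(1-e^{y-\iota})_+$, we have $\mathbb P(Y>y)=w(y)$.

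Choose $S$ uniform on $(0,1)$ so that $Y$ is a nonincreasing function of $S$, randomizing at atoms. Put $\omega=f'(S)=S/(D-S)$. Then $\mathbb E\omega=\nu$, $0\le\omega\le\frac1{D-1}$, and

$$\int_0^\infty f(w(y))\,dy=\int_0^\infty\mathbb E[\omega\mathbf 1_{Y>y}]\,dy\ge\mathbb E[\omega Y].$$

Combining this with (10),

$$R\ge\mathbb E[(1+\omega)j(X_W)]-\mathbb E\xi-\nu b-\mathbb E[\omega(\xi+G-b)_+]-\varepsilon(1+\nu). \tag{11}$$

*Step 4: bound the terms of (11).* The variable $\Theta=\beta(1-S/D)$ is uniform on $[\alpha,\beta]$, and $1+\omega=\beta/\Theta$. By the definition of $j$,

$$\mathbb E[(1+\omega)j(X_W)]\ge\mathbb E\Big[\frac\beta\Theta\big(\Theta X_W-\psi(\Theta)\big)\Big]=\beta U-\psi_D(\beta).$$

Jensen's inequality gives $\mathbb E\xi\le\ln C$. Also $\mathbb P(\xi+G>z)\le\mathbb Ee^{\xi-z}\le Ce^{-z}$, so

$$\mathbb E[\omega(\xi+G-b)_+]\le\nu\ln C+\frac{\mathbb E(\xi+G-b-\ln C)_+}{D-1}\le\nu\ln C+\frac{e^{-b}}{D-1}.$$

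Finally, because $1\le2D\nu$,

$$\frac{e^{-b}}{D-1}+\varepsilon(1+\nu)=\frac{1+D+D\nu}{5D^2}\le\nu .$$

Thus $R\ge\beta U-\psi_D(\beta)-(1+\nu)\ln C-\nu(b+1)$. The claim follows since $5e<14$. ∎

## VI. Lossless Computation

We return to the zero-error problem of [1]. Let the alphabet have $L<\infty$ values, and put $p=P(X=x^*)$ and $c=\ln(1/p)$. Fix one of three tasks: computing the max, finding one maximizer, or both. Listing all maximizers is a different task, whose output entropy is already linear in $N$.

Let $R_N(D)$ be the infimum of $R$ over zero-error $N$-user protocols with $\mathbb E\tau\le D$. A bound on $R_\infty(D)$ will mean a bound on every limit point of $R_N(D)$ as $N\to\infty$.

Let $x_{i,t}=P_{i,t}(\{x^*\})$ and $x_i=x_{i,\tau}$. Let $d(x)$ be the divergence of Bernoulli$(x)$ from Bernoulli$(p)$. By data processing, $R\ge\mathbb E\sum_id(x_i)$.

With probability $1-o(1)$, at least two users hold $x^*$. On that event some $x_i$ almost surely equals one. For the max, this is because the product posterior must exclude the case that nobody holds $x^*$. For a maximizer, some loser has $x_i>0$, which forces $x_W=1$. In the lower bounds below we therefore let $W$ maximize $x_i$, so that $\mathbb P(x_W=1)\to1$.

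### A. One-stage search

**Proposition 4.** *For a finite alphabet and every $D>1$,*

$$\Big(c-\frac{\pi^2}{6c}\Big)D\ln\frac D{D-1}\le R_\infty(D)\le c\,D\ln\frac D{D-1}.$$

*Proof:* For the upper bound, use Lemma 1 with one flag, whose posterior is the point mass at $x^*$ and whose intensity is $\eta>\ln\frac D{D-1}$. Stop in the first round that contains a flag. After $T$ silent rounds, poll users for their values, one per round, until $x^*$ appears or everyone has answered.

For large batches, each poll finds $x^*$ with probability at least $p/2$. The fallback thus has bounded expected rate and delay, and it is used with probability at most $e^{-\eta T}$. As $n,T\to\infty$, the delay tends to $1/(1-e^{-\eta})<D$ and the rate to $c\eta/(1-e^{-\eta})$. Now let $\eta\downarrow\ln\frac D{D-1}$.

For the lower bound, assume $c'=c-\frac{\pi^2}{6c}>0$. Put

$$\ell(k)=-\ln(1-k),\qquad \rho(k)=\frac1{k(c'+\ell(k))}.$$

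Apply Jensen's inequality to the probability measure $dk/(ck)$ on $(p,1)$. Since $\int_0^1\ell(k)\,dk/k=\pi^2/6$, it gives $\int_p^1\rho\ge1$. So there is a probability density $m\le\rho$ on $(p,1)$. Define

$$v(x)=1-\int_p^1\frac{(x-k)_+}{1-k}\,m(k)\,dk .$$

Then $v(p)=1$, $v(1)=0$, and $1-x\le v(x)\le1$.

Suppose one user's probability moves from $x<1$ to a random $x'$ with mean $x$. Since $(x'-k)_+\le(1-k)x'$,

$$0\le\delta(k):=\frac{\mathbb E(x'-k)_+-(x-k)_+}{1-k}\le\frac{k(1-x)}{1-k}.$$

Because $d''(k)=1/(k(1-k))$, we have $\mathbb Ed(x')-d(x)=\int_0^1\delta(k)\,dk/k$. Put $\bar v=\mathbb Ev(x')\ge1-x$ and $s=v(x)-\bar v=\int\delta m$. Using $(1+z)\ln(1+z)\le z+z^2/2$ for $z\ge0$,

$$\begin{aligned}v(x)\ln\frac{v(x)}{\bar v}&\le s+\frac{s^2}{2\bar v}\le\int_p^1\delta(k)m(k)\Big[1+\int_p^k\frac{r\,m(r)}{1-r}dr\Big]dk\\&\le\int_p^1\delta(k)m(k)\Big[1+\frac{\ell(k)}{c'}\Big]dk\le\frac{\mathbb Ed(x')-d(x)}{c'}.\end{aligned}$$

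Now let $\Lambda_t=\prod_iv(x_{i,t})$. Let $I_t$ be the conditional expected increase of $\sum_id(x_{i,t})$ in round $t$. If $\Lambda_{t-1}>0$, conditional independence and the last display give $\mathbb E[\Lambda_t|H_{t-1}]=\Lambda_{t-1}e^{-a}$ with $0\le\Lambda_{t-1}a\le I_t/c'$. By concavity,

$$\Lambda_{t-1}-\mathbb E[\Lambda_t|H_{t-1}]=\Lambda_{t-1}(1-e^{-a})\le1-e^{-I_t/c'}.$$

If $\Lambda_{t-1}=0$, the left side is zero. We have $\Lambda_0=1$, $\mathbb E\Lambda_\tau\to0$, and $\mathbb E\sum_{t\le\tau}I_t\le R$. Summing over rounds and applying (7) with $e^{-\eta}=1-1/D$ gives $R/c'\ge D\eta-o(1)$. ∎

### B. Two-stage search

At large delay it pays to ask for weak flags first and confirm them later, because a wasted weak flag is cheap. For $0<h<1$, let $M^h=(1-h)P+h\delta_{x^*}$.

A *search round* applies Lemma 1 with posterior $M^h$ and intensity $\eta$. Flagged users are then tested one per round. A tested user holding $x^*$ confirms with probability $h/(h+(1-h)p)$, and any other user declines. Thus a test succeeds with probability $h$, and a failed test returns the posterior to $P$. The first success ends the protocol. If all tests fail, a new search round begins.

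In the Poisson limit, the expected number of search rounds is $D_1=1/(1-e^{-h\eta})$ and the expected number of tests is $1/h$. The expected number of flags left untested is $D_1\eta-1/h=\nu(D_1)/h$. Only these users and the winner contribute to (2) in the limit. Truncating as in Proposition 4 gives, for $D>1+1/h$,

$$R_\infty(D)\le c+\frac{\nu(D-1/h)}h\,\mathrm{KL}(M^h\|P). \tag{12}$$

For uniform sources, this scheme has the optimal excess rate up to a constant factor.

**Proposition 5.** *For the uniform source on $L\ge2$ values and every $D\ge4$,*

$$\frac1{20D}\ln\Big(1+\frac L{32D}\Big)\le R_\infty(D)-\ln L\le\frac2D\ln\Big(1+\frac{4L}D\Big).$$

*Proof:* Take $h=2/D$ in (12). Then $\nu(D/2)/h\le1$, and convexity of $d$ gives

$$\mathrm{KL}(M^h\|P)=d(p+h(1-p))\le h\ln\Big(1+\frac h{p(1-h)}\Big)\le h\ln(1+2hL).$$

For the lower bound, let $\varepsilon=\frac1{32D}$, $k=p+\varepsilon$, and $\kappa=\ln(k/p)$. Apply Lemma 3 to $g(Q)=(Q(\{x^*\})-k)_+$.

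The nonnegative process $z_t=(k-x_{i,t})_+$ has the same expected increments $\Delta_{i,t}$ as $g(P_{i,t})$. Hence $\mathbb E[z_t^2|H_{t-1}]\ge z_{t-1}^2+\Delta_{i,t}^2$. Telescoping and using $\mathbb Ex_i=p$,

$$V\le\mathbb E\sum_iB(x_i),\qquad B(x)=(\min(x,k)-p)^2+2\varepsilon(x-k)_+ .$$

The winner contributes at most $2\varepsilon+o(1)$. For the losers we use

$$(x-k)_+\le d(x)/\kappa,\qquad(\min(x,k)-p)^2\le2\varepsilon\,d(x)/\kappa .$$

The first bound holds because $d'(k)\ge\kappa$. For the second, note that $d(x)\ge d_0(x):=x\ln(x/p)-x+p$. The ratio $d_0(x)/(x-p)^2$ is decreasing, since $d_0''$ is. Concavity of the logarithm gives $d_0(k)\ge\varepsilon\kappa/2$. This proves the bound for $x\le k$, and monotonicity of $d$ extends it to $x>k$.

With $\Gamma'=\mathbb E\sum_{i\ne W}d(x_i)$, Lemma 3 now yields

$$\frac{(1-k)^2}{2D}\le\frac{1+4\varepsilon}\kappa\,\Gamma'+2\varepsilon+o(1).$$

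Since $1-k\ge63/128$ and $4\varepsilon\le1/32$, we get $\Gamma'\ge\kappa/(20D)-o(1)$. Finally, $R\ge\ln L+\Gamma'-o(1)$. ∎

## VII. Results

### A. Uniform utilities

**Corollary 1.** *Let $P$ be uniform on $\{1,\dots,L\}$ or on an interval. For all $\mu<u<x^*$ and $D\ge2$,*

$$0\le\Phi(u,D)-R^*(u,D)\le\frac{(1+\nu)^2}{2D}+\nu\ln\frac{14D^2}{D-1}<3\ln2 .$$

*As $D\to\infty$, the supremum of this gap over $L$ and $u$ is $(1+o(1))\frac{\ln D}{2D}$.*

*Proof:* In the discrete case,

$$\psi''(\theta)=\frac1{4\sinh^2(\theta/2)}-\frac{L^2}{4\sinh^2(L\theta/2)}\le\frac1{\theta^2}.$$

For an interval of length $L$, the first term becomes $\theta^{-2}$ and the same bound holds. So (8) gives $\ln C\le\frac12\ln\frac D{D-1}=\frac{1+\nu}{2D}$, and Propositions 1 and 3 apply.

The functions $\nu$, $D\nu$, and $D^{-1}\ln\frac{14D^2}{D-1}$ all decrease for $D\ge2$. The bound is therefore largest at $D=2$, where it is below $2.04$. It is asymptotic to $\frac{\ln D}{2D}$.

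For sharpness, take $L=\lfloor D\rfloor$ and let $u\uparrow L$. By (5), $\Phi\to(1+\nu)\ln L$. By Proposition 5, $R^*\le\ln L+\frac2D\ln5$. ∎

At zero distortion these limits can be compared directly with [1]. A homogeneous scalar policy pays at least $Nh_2(1/L)$ bits in its first informative round, where $h_2$ is the binary entropy. For $L=16$ this is about $0.337N$ bits. Proposition 4 places the many-user optimum at two expected rounds between $4.35$ and $5.55$ bits in total.

Heterogeneous scalar quantizers already capture most of this gain. Ask $n$ new users per round whether they hold $L$. The delay is $D=1/(1-(1-p)^n)$, and the rate is at most $(\ln L+1)\,D\ln\frac D{D-1}$ nats.

### B. Other utilities

For standard Gaussian utilities, (1) gives

$$\Phi(u,D)=\frac{D\,u^2}{2D-1}.$$

One round therefore costs exactly $u^2$ nats, and unlimited interaction costs exactly $u^2/2$. By (8), $C\le1+u/(2D-1)$. So for fixed $D>1$ and $u\to\infty$, we have $R^*(u,D)=\Phi(u,D)-O(\ln u)$. In that limit, two expected rounds obtain two thirds of the saving available from interaction.

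For a fixed finite alphabet the saving is unbounded. Let the distortion $\epsilon=x^*-u$ tend to zero. At $D=1$ we have $\beta\sim c/\epsilon$, and $\mathrm{KL}(Q_\theta\|P)\to c$ exponentially fast in $\theta$. Proposition 2 and (5) give

$$R^*(x^*-\epsilon,1)=c\ln(1/\epsilon)+O(1).$$

For any fixed $D>1$, the rate instead stays at most $cD\ln\frac D{D-1}$.

## VIII. Conclusion

We bounded the rate–delay–distortion trade-off for selecting one of arbitrarily many i.i.d. users with free feedback. Tilted max search is exactly optimal in one round and in the limit of unlimited interaction. For uniform utilities it is within three bits of optimal at every distortion and every expected delay of at least two rounds. For lossless computation with uniform utilities and $D\ge4$, a two-stage search attains the optimal excess rate up to a constant factor.

The exact trade-off for $1<D<\infty$ remains open, as does the number of users needed to approach these limits.
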